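\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bGamma}{\bar{\boldsymbol{\Gamma}}}
\newcommand{\bOmega}{\bar{\boldsymbol{\Omega}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\CP}{\mathsf{C}_{=}\mathsf{P}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf On the complexity of the non-identifiability\\ of unified skew-normal distributions}
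\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The unified skew-normal family is known to be non-identifiable because its latent variables can be permuted. We prove a lower bound on the difficulty of describing all its equivalent parameters. For rational parameters and unbounded latent dimension, deciding whether two univariate parameter sets give exactly the same distribution is hard for the counting class $\CP$. The problem is $\CP$-complete when both sets are assumed to satisfy a generic regularity condition, and it remains hard for representations of minimal latent dimension. Hence, unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time standardization of the parameters identifies the whole family. It is also $\CP$-hard to decide whether a one-parameter sub-model is identifiable, and whether a member of the family is symmetric about zero. The last result extends to unified skew-elliptical distributions.
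\end{abstract}

\noindent\emph{Keywords:} Computational complexity, Iterated integral, Latent variable, Non-identifiability, Orthant probability, Unified skew-normal distribution.

\section{The Unified Skew-Normal Distribution and Its Parameters}

\subsection{Background}

The skew-normal distribution is obtained by observing a normal variable only when a correlated latent variable is positive. Several extensions with $m$ latent variables have been proposed. \citet{AA06} brought them together in the unified skew-normal (SUN) family, and removed the redundancy due to the arbitrary scale of the latent variables. Large values of $m$ occur naturally. For instance, the posterior distribution of a probit model under a normal prior is SUN, with one latent variable per observation \citep{D19}.

\citet{W23} showed that a redundancy survives, since a permutation of the latent variables changes the parameters and preserves the distribution. They proposed to remove it by ordering the truncation parameters, or through the eigenvalues of the latent correlation matrix. Each proposal excludes part of the parameter space. They also listed sub-models designed to avoid the problem, and \citet{W24} did the same for the unified skew-$t$ family.

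Three improvements suggest themselves. One would like a complete list of the transformations which preserve a SUN distribution, a standardization of the parameters which covers the whole family, and a criterion for a sub-model to be identifiable. We show that, under the usual assumptions of complexity theory, none of these can be achieved efficiently, even with one observed variable.

We are not aware of an earlier computational lower bound for these questions. The closest results in spirit are those of \citet{CP24}, who study the complexity of deciding whether two combinatorial counts coincide. In our setting the quantities to be compared are integrals of non-singular normal densities, and the main task is to make them coincide exactly when a count vanishes. An approximation of the count by such integrals would not suffice.

\subsection{Basic facts of the SUN distribution and our aim}

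We work with one observed variable. Let
\[
\begin{pmatrix}\bU_0\\ U_1\end{pmatrix}\sim\mathcal{N}_{m+1}(\0,\bOmega^*),\qquad
\bOmega^*=\begin{pmatrix}\bGamma&\bdelta\\ \bdelta\T&1\end{pmatrix},
\]
where $\bOmega^*$ is a non-singular correlation matrix. Given $\xi\in\R$, $\omega>0$ and $\btau\in\R^m$, the variable $Y=\xi+\omega\,(U_1\mid \bU_0+\btau>\0)$ has distribution $\mathcal{SUN}_{1,m}(\xi,\omega^2,\bdelta\T,\btau,\bGamma)$. Its density at $\xi+\omega y$ is proportional to $\phi(y)F(y)$, where
\begin{equation}\label{F}
F(y)=\Pr(\bU_0+\btau>\0\mid U_1=y)=\Phi_m(\btau+\bdelta y;\bSigma),\qquad \bSigma=\bGamma-\bdelta\bdelta\T .
\end{equation}
Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\Phi_m(\cdot\,;\bSigma)$ is the $\mathcal{N}_m(\0,\bSigma)$ distribution function. A parameter set with $\xi=0$ and $\omega=1$ is called \emph{normalized}, and is written $(\bdelta,\btau,\bGamma)$. Two parameter sets are \emph{equivalent} if they give the same distribution. In computational statements the parameters are rational numbers written in binary, and $m$ is part of the input.

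For $S\subseteq\{1,\dots,m\}$, write $\bdelta_S$ and $\bSigma_S$ for the corresponding sub-vector and principal sub-matrix. A parameter set is \emph{regular} if $\bSigma_S^{-1}\bdelta_S$ has no zero entry for any non-empty $S$. This vector is a positive multiple of $\bGamma_S^{-1}\bdelta_S$. Regularity thus means that no coefficient vanishes in the regression of $U_1$ on any group of latent variables. It holds on an open set of full Lebesgue measure. A regular parameter set is \emph{sign-stable} if the entries of $\bSigma_S^{-1}\bdelta_S$ always have the signs of those of $\bdelta_S$.

Our aim is to determine how hard it is to recognize equivalence. In Section~\ref{sec2} we construct a SUN distribution which is symmetric exactly when a given Boolean circuit accepts half of its inputs (Proposition~\ref{sym}). The parameters of that construction are not regular. In Section~\ref{sec3} we obtain the same lower bound for regular parameters, together with a matching upper bound (Proposition~\ref{complete}). The consequences for constraints, sub-models and skew-elliptical distributions are drawn in Section~\ref{sec4}.

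\section{Hardness of Recognizing Equivalent SUN Parameters}\label{sec2}

We first recall the relevant complexity class. A decision problem belongs to $\CP$ if the answer is `yes' exactly when a sum of the following kind vanishes: its terms are indexed by binary strings of polynomial length, lie in $\{-1,0,1\}$, and are each computable in polynomial time. A complete problem is to decide whether a Boolean circuit is \emph{balanced}, that is, accepts exactly half of its inputs. The class contains $\mathsf{coNP}$, and a $\CP$-hard problem lies outside the polynomial hierarchy unless the hierarchy collapses; see \citet[Section~4.1]{CP24}. All our reductions are polynomial-time many-one reductions.

By a \emph{cubic} we mean a sum $f=f_1+\dots+f_n$ over the two-element field $\F_2$, in variables $x_1,\dots,x_p$, such that each $f_j$ is a product of three variables, not necessarily distinct, and each variable occurs in one, two or three terms. Thus $p\le 3n$. Its \emph{bias} is
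\[
\gamma=\gamma(f)=2^{-p}\sum_{x\in\F_2^p}(-1)^{f(x)} .
\]
The following fact is standard; compare \citet{EK90} and \citet[Proposition~7]{M17}.

\begin{lemma}\label{cubic}
It is $\CP$-hard to decide whether a cubic has zero bias.
\end{lemma}

\begin{proof}
Write a circuit with NAND gates so that each input or gate feeds at most two gates, and the output gate feeds none. Take a variable for each gate and each input in use. For a gate $v$ with inputs $v',v''$, take a new variable $\lambda$ and the three terms of $\lambda(v+1+v'v'')$. Add the output variable as a last term. Since $x^2=x$, this gives a cubic. Summation over the $\lambda$'s cancels all assignments in which some gate has the wrong value. So the bias is a positive multiple of the number of rejected inputs minus the number of accepted ones.
\end{proof}

Next we build a system of selection inequalities which responds to the product of the signs of its inputs. Fix $t\in\R$ and $c>0$. A \emph{cell} on $\bz\in\R^3$ consists of the four inequalities
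\begin{equation}\label{cell}
t+c\,\bsigma\T\bz+N_{\bsigma}>0,\qquad \bsigma\in\{\pm1\}^3,\quad \sigma_1\sigma_2\sigma_3=1 .
\end{equation}
For $k\ge3$, a \emph{chain} on $(z_1,\dots,z_k)$ consists of cells on the $k-2$ triples
\[
(z_1,z_2,V_1),\ (V_1,z_3,V_2),\ \dots,\ (V_{k-3},z_{k-1},z_k);
\]
for $k=3$ it is a single cell. A \emph{parity unit} on $\bz\in\R^k$ consists of $k!$ chains, one for each ordering of the inputs. All the $N$'s and $V$'s are independent standard normal variables, chosen afresh for each cell and each chain, respectively. The invariance of a cell under an even number of sign changes is analogous to that of the graph gadgets of \citet{CFI92}.

\begin{lemma}\label{unit}
The probability that all inequalities of a parity unit on $\bz\in\R^k$ hold is $\alpha_k(\bz)+\beta_k(\bz)$, where:
\begin{itemize}
\item[(a)] $\alpha_k$ and $\beta_k$ are symmetric functions, $\alpha_k$ is even in each argument, and $\beta_k$ is odd in each argument;
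\item[(b)] $0<\beta_k(\bz)<\alpha_k(\bz)$ if $\bz>\0$;
\item[(c)] for $t=0$ and $c\le1$,
\[
\alpha_k(\bz)=a_k+O(c),\qquad \beta_k(\bz)=c^{3(k-2)}\{b_k\,z_1\cdots z_k+O(c)\},
\]
where $a_k,b_k>0$ depend only on $k$, and the implied constants are bounded by a polynomial in $\|\bz\|$ depending only on $k$.
\end{itemize}
\end{lemma}

\begin{proof}
First consider a cell. Its probability $g(\bz)=\prod_{\bsigma}\Phi(t+c\,\bsigma\T\bz)$ is unchanged when two arguments change sign. Hence $\alpha(\bz)=\{g(\bz)+g(-\bz)\}/2$ is even in each argument, and $\beta(\bz)=\{g(\bz)-g(-\bz)\}/2$ is odd in each argument. For $\bz>\0$,
\begin{equation}\label{third}
\log g(\bz)-\log g(-\bz)=\int_{-cz_1}^{cz_1}\int_{-cz_2}^{cz_2}\int_{-cz_3}^{cz_3}(\log\Phi)'''(t+t_1+t_2+t_3)\,dt_3\,dt_2\,dt_1 .
\end{equation}
\citet{S53} proved that $\phi/(1-\Phi)$ has a positive second derivative on $\R$; equivalently, $(\log\Phi)'''>0$. So $0<\beta<\alpha$ for $\bz>\0$. All derivatives of $\Phi$ are bounded, so Taylor's theorem in $c$ gives expansions with polynomially bounded remainders. For $t=0$ these are $\alpha=2^{-4}+O(c)$ and, by (\ref{third}), $\beta=c^3\{b\,z_1z_2z_3+O(c)\}$ with $b=(\log\Phi)'''(0)/4>0$.

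Second, consider a chain, and expand the product of $\alpha+\beta$ over its cells. A term which contains both an $\alpha$ and a $\beta$ is odd in some $V_i$, so it has zero mean. The probability of the chain is therefore $\E\prod\alpha+\E\prod\beta$. The first term is even and the second is odd in each $z_i$. Both products are even in each $V_i$, so we may replace $V_i$ by $|V_i|$. This gives $0<\E\prod\beta<\E\prod\alpha$ for $\bz>\0$. Since $\E V_i^2=1$, for $t=0$ we also have $\E\prod\beta=c^{3(k-2)}\{b^{k-2}z_1\cdots z_k+O(c)\}$.

Finally, multiply the probabilities of the $k!$ chains. Let $\alpha_k$ collect the terms with an even number of odd factors, and $\beta_k$ the other terms. Then (a) and (c) follow. For $\bz>\0$, the function $\beta_k$ is a sum of positive terms, and $\alpha_k-\beta_k$ is the product of the $k!$ positive differences $\E\prod\alpha-\E\prod\beta$. This proves (b).
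\end{proof}

We now connect parity units into a \emph{network} which represents a cubic. Consider ten affine forms in $(x_1,x_2,x_3,r)\in\F_2^4$, namely three copies of $r$ and the seven forms
\[
r+1+\sum_{i\in S}(x_i+1),\qquad \emptyset\ne S\subseteq\{1,2,3\}.
\]
Exactly three of the ten equal $1$ if $x_1x_2x_3+r=0$, and exactly seven otherwise. Indeed, the seven sums over $S$ all vanish if $x_1x_2x_3=1$, while exactly four of them equal $1$ if $x_1x_2x_3=0$; and a change of $r$ changes all ten forms.

Given a cubic $f$, introduce bits $r_0,\dots,r_n$. For each $j$, evaluate the ten forms at the three factors of $f_j$ and at $r=r_{j-1}+r_j$. Call the resulting forms $L_e(x,r)$, where $e$ runs over a \emph{block} $\cE_j$ of ten indices, and let $\cE$ be the disjoint union of the blocks. The use of telescoping random bits to conceal the terms of a sum is borrowed from randomized encodings \citep{AIK06}.

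Let $G$ be the group of permutations of $\cE$ which preserve each block. Let $S_i\subseteq\cE$ be the set of $e$ such that $x_i$ has coefficient $1$ in $L_e$. The network has the following \emph{sources} $u$, each with a \emph{state} $\mu_u\in\{-1,0,1\}$:
\begin{itemize}
\item a source $X_{i,S}$ for each $i$ and each set $S$ in the $G$-orbit of $S_i$, with state $0$ if $S=S_i$ and state $1$ otherwise;
\item a source $K_e$ for each $e\in\cE$, with state $(-1)^{L_e(0,0)}$;
\item sources $R_0,\dots,R_n$, with state $1$ for $R_0$, state $0$ for $R_1,\dots,R_{n-1}$, and a state $\varepsilon=\pm1$ for $R_n$.
\end{itemize}
For each $e\in\cE_j$ there is a parity unit with inputs indexed by
\[
I_e=\{K_e,R_{j-1},R_j\}\cup\{X_{i,S}:e\in S\}.
\]
An element $g\in G$ acts on the sources by sending $X_{i,S}$ to $X_{i,gS}$ and $K_e$ to $K_{ge}$, and by fixing each $R_j$. Then $gI_e=I_{ge}$. Thus the connections are $G$-invariant, although the states are not. In particular, $|I_e|$ has a common value $k_j\ge3$ on $\cE_j$. Each $S_i$ meets at most three blocks. Hence each source feeds at most three blocks, and the numbers $k_j$ and the sizes of the orbits of sources are bounded by an absolute constant.

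Suppose that source $u$ carries a random variable $\tilde Z_u$. Write $\alpha_e$ and $\beta_e$ for the functions of Lemma~\ref{unit} evaluated at $(\tilde Z_u)_{u\in I_e}$, and put
\[
M_j(l)=\binom{10}{l}^{-1}\sum_{J\subseteq\cE_j,\ |J|=l}\ \prod_{e\in J}(\alpha_e-\beta_e)\prod_{e\in\cE_j\setminus J}(\alpha_e+\beta_e),
\]
\begin{equation}\label{AB}
A=\E\prod_{j=1}^n\{M_j(3)+M_j(7)\},\qquad B=\E\prod_{j=1}^n\{M_j(3)-M_j(7)\}.
\end{equation}

\begin{lemma}\label{network}
Let the $\tilde Z_u$ be independent, with the same distribution within each $G$-orbit of sources, and let the units in each block share the same $(t,c)$. Let $s_u\in\{\pm1\}$ be random signs with $\E s_u=\mu_u$, independent of each other and of all other variables. If the inputs of the network are $s_u\tilde Z_u$, then all its inequalities hold with probability
\[
2^{-n}\{A+\varepsilon\,\gamma(f)\,B\}.
\]
\end{lemma}

\begin{proof}
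For $J\subseteq\cE$, let
\[
\Lambda(J)=\E\Big\{\prod_{e\in J}(\alpha_e-\beta_e)\prod_{e\notin J}(\alpha_e+\beta_e)\Big\}.
\]
The joint distribution of the $\tilde Z_u$ is $G$-invariant, $gI_e=I_{ge}$, and each unit is symmetric in its inputs. So $\Lambda(gJ)=\Lambda(J)$. Averaging over $G$ gives $\Lambda(J)=\E\prod_jM_j(|J\cap\cE_j|)$.

Write the sign of $X_{i,S_i}$ as $(-1)^{x_i}$ and that of $R_j$ as $(-1)^{r_j}$. The bits $x_1,\dots,x_p,r_1,\dots,r_{n-1}$ are independent and uniform, while $r_0=0$ and $(-1)^{r_n}=\varepsilon$. By the choice of the states, $\prod_{u\in I_e}s_u=(-1)^{L_e(x,r)}$. By Lemma~\ref{unit}(a), the required probability given the signs is
\[
\Lambda(\{e:L_e(x,r)=1\})=\E\prod_jM_j(3+4o_j),
\]
where $o_j\in\{0,1\}$ is the value of $f_j(x)+r_{j-1}+r_j$ in $\F_2$. For fixed $x$, as $r_1,\dots,r_{n-1}$ vary, the vector $(o_1,\dots,o_n)$ runs once through all binary vectors of parity $f(x)+r_n$. The sum of the last display over these vectors is $\{A+\varepsilon(-1)^{f(x)}B\}/2$. Divide by $2^{n-1}$ and average over $x$.
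\end{proof}

Our first main result follows by letting the observed variable be the source $R_n$.

\begin{proposition}\label{sym}
There is an absolute constant $D$ with the following property. Fix a rational $\eta\in(0,1/3]$. From a cubic $f$ with $n$ terms one can compute, in polynomial time, a normalized parameter set $(\bdelta,\0,\bGamma)$ with $m\le Dn$ such that:
\begin{itemize}
\item[(a)] each row of $\bOmega^*$ has at most $D$ non-zero off-diagonal entries, all in $\{\pm\eta,\pm\eta^2,\pm2\eta^2,\pm3\eta^2\}$;
\item[(b)] the density is
\begin{equation}\label{density}
h(y)\{1+\gamma(f)\,\psi(y)\},
\end{equation}
where $h$ is a positive even density, $\psi$ is odd, and $0<\psi(y)<1$ for $y>0$.
\end{itemize}
Consequently, even under (a), it is $\CP$-hard to decide whether $(\bdelta,\0,\bGamma)$ and $(-\bdelta,\0,\bGamma)$ are equivalent, that is, whether the distribution is symmetric about zero.
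\end{proposition}

\begin{proof}
Let the sources carry independent standard normal variables $Z_u$, and set $U_1=Z_{R_n}$. We use two kinds of latent variables. For each source $u\ne R_n$ with $\mu_u\neq0$, take $\mu_uZ_u$. For each cell of the network, on a triple $\bz$ of normal variables, take the four variables
\[
\eta\,\bsigma\T\bz+(1-3\eta^2)^{1/2}N_{\bsigma}.
\]
Their positivity is (\ref{cell}) with $t=0$ and $c=\eta(1-3\eta^2)^{-1/2}$. All these variables have unit variance, and their covariances are as stated in (a). Each $Z_u$ and each $V_i$ enters a bounded number of them, which gives the bounds involving $D$. The matrix $\bOmega^*$ is non-singular, because each variable of the second kind has its own noise term, and the remaining variables are independent.

Condition on $U_1=y\ne0$ and on the positivity of the latent variables of the first kind. The probability of the latter event does not depend on $y$. Lemma~\ref{network} now applies with $\varepsilon=\sgn y$, with $\tilde Z_{R_n}=|y|$, and with the other $\tilde Z_u$ half-normal. Therefore
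\[
F(y)\ \propto\ A(|y|)+\gamma(f)\,\sgn(y)\,B(|y|).
\]
By Lemma~\ref{unit}(b), $0<\beta_e<\alpha_e$ almost surely. A uniformly random subset of size $7$ can be obtained by enlarging one of size $3$, so $0<M_j(7)<M_j(3)$. Hence $0<B<A$. This proves (\ref{density}), with $h(y)\propto\phi(y)A(|y|)$ and $\psi(y)=\sgn(y)B(|y|)/A(|y|)$.

The parameter set $(-\bdelta,\0,\bGamma)$ describes $-Y$, and (\ref{density}) is even exactly when $\gamma(f)=0$. Lemma~\ref{cubic} completes the proof.
\end{proof}

By (a), all eigenvalues of $\bOmega^*$ lie within $D\eta$ of $1$, and $\eta$ can be fixed as small as we wish. The hardness is therefore not caused by near-singularity, nor by parameters with many digits.

\section{The Exact Complexity for Regular Parameters}\label{sec3}

In Proposition~\ref{sym} most entries of $\bdelta$ are zero, and some latent variables may be superfluous. We now remove both features. We need an expansion of (\ref{F}) in the iterated integrals of \citet{C77}, which also yields the upper bound.

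A \emph{letter} is a function $\ell(y)=a+by$ with $b>0$, and a \emph{word} $w$ is a finite sequence of letters, of length $|w|$. Define
\[
\mathcal{I}_\emptyset(y)=1,\qquad \mathcal{I}_{\ell w}(y)=\int_{-\infty}^y \mathcal{I}_w(t)\,d\Phi\{\ell(t)\}.
\]
Let $\mathcal{K}$ be the field of meromorphic functions on $\R$ generated by $y$ and by the exponentials of real polynomials of degree at most two. It is closed under differentiation. The second half of the next proof is the argument of \citet[Theorem~1]{DDMS11}.

\begin{lemma}\label{indep}
The functions $\mathcal{I}_w$ are linearly independent over $\mathcal{K}$.
\end{lemma}

\begin{proof}
We first show that $\mathcal{K}$ contains no finite sum $\sum_\ell c_\ell\Phi(\ell)$ with real coefficients which are not all zero. Keeping the dominant exponential in the numerator and in the denominator, we see that a non-zero element of $\mathcal{K}$ has the form $r(y)e^{q(y)}$ up to an exponentially small relative error as $y\to-\infty$. Here $r$ is rational, and $q$ is a polynomial with $q(0)=0$. The squares of distinct letters differ by a non-constant polynomial, so one term $c_\ell\Phi(\ell)$ dominates the sum in the same sense. If the sum were in $\mathcal{K}$, then $\Phi(\ell)/\phi(\ell)$ would have the above form, with $q=0$ because $\Phi(\ell)/\phi(\ell)\sim1/|\ell|$. This is impossible. The asymptotic series $\sum_j(-1)^j(2j-1)!!\,|\ell|^{-2j-1}$ of this ratio diverges, whereas that of a rational function converges near infinity.

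Now suppose that there is a non-trivial relation $\sum_wk_w\mathcal{I}_w=0$ with $k_w\in\mathcal{K}$. Choose one whose greatest word length $L$ is least and, subject to this, with the fewest words of length $L$. Clearly $L\ge1$. Normalize it so that $k_{\ell_0v}=1$ for some word $\ell_0v$ of length $L$. Differentiation gives
\[
\sum_w\Big\{k_w'+\sum_\ell k_{\ell w}\,(\Phi\circ\ell)'\Big\}\mathcal{I}_w=0 .
\]
This relation has no longer words and fewer words of length $L$, so it is trivial. Hence $k_w$ is constant for $|w|=L$, and $k_v+\sum_\ell k_{\ell v}\Phi(\ell)$ is constant. This contradicts the first paragraph.
\end{proof}

For $i\notin S$, set $\sigma_{i|S}^2=\Sigma_{ii}-\bSigma_{iS}\bSigma_S^{-1}\bSigma_{Si}$ and
\[
\ell_{i|S}(y)=\{\tau_i+\delta_iy-\bSigma_{iS}\bSigma_S^{-1}(\btau_S+\bdelta_Sy)\}/\sigma_{i|S}.
\]
The slope of this function is $\sigma_{i|S}$ times the entry with index $i$ of $\bSigma_{S\cup\{i\}}^{-1}\bdelta_{S\cup\{i\}}$. Let $\epsilon_{i|S}$ be the sign of the slope. When it is non-zero, $\epsilon_{i|S}\ell_{i|S}$ is a letter.

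\begin{lemma}\label{expansion}
Every function (\ref{F}) has a unique finite expansion $F=\sum_{|w|\le m}c_w\mathcal{I}_w$ with real coefficients. Moreover:
\begin{itemize}
\item[(a)] two parameter sets, of any latent dimensions, are equivalent if and only if they have the same $(\xi,\omega)$ and proportional coefficient vectors;
\item[(b)] there is a problem in $\CP$ which coincides with the equivalence problem on all pairs of regular parameter sets;
\item[(c)] a sign-stable parameter set is not equivalent to any set of smaller latent dimension, and two equivalent sign-stable sets have the same function $F$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bW\sim\mathcal{N}_m(\0,\bSigma)$, and define
\[
F_S(y)=\Pr(W_i<\tau_i+\delta_iy\ \text{for all } i\notin S\mid \bW_S=\btau_S+\bdelta_Sy).
\]
Then $F_\emptyset=F$ and $F_{\{1,\dots,m\}}=1$. In general, $F_S(y)$ is a normal distribution function with a fixed correlation matrix, evaluated at $(\ell_{i|S}(y))_{i\notin S}$. So $F_S(-\infty)$ exists, and the chain rule gives
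\[
dF_S=\sum_{i\notin S}F_{S\cup\{i\}}\,d\Phi(\ell_{i|S})=\sum_{i\notin S}\epsilon_{i|S}\,F_{S\cup\{i\}}\,d\Phi(\epsilon_{i|S}\ell_{i|S}).
\]
Integrating from $-\infty$ and iterating, we obtain
\begin{equation}\label{seq}
F=\sum_{k=0}^m\ \sum_{(i_1,\dots,i_k)}F_{T_k}(-\infty)\,\Big(\prod_{j=1}^k\epsilon_{i_j|T_{j-1}}\Big)\,\mathcal{I}_{w(i_1,\dots,i_k)} .
\end{equation}
Here $i_1,\dots,i_k$ are distinct, $T_j=\{i_1,\dots,i_j\}$, and the $j$th letter of the word is $\epsilon_{i_j|T_{j-1}}\ell_{i_j|T_{j-1}}$. Terms with a zero slope are omitted. Uniqueness follows from Lemma~\ref{indep}.

(a) The density of $Y$ is a constant multiple of $\phi\{(y-\xi)/\omega\}\sum_wc_w\mathcal{I}_w\{(y-\xi)/\omega\}$, and an increasing affine substitution permutes the functions $\mathcal{I}_w$. If two such densities agree, then by Lemma~\ref{indep} their normal factors are proportional. So $(\xi,\omega)$ agree, and the coefficient vectors are proportional. The converse is clear.

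(b) For regular parameters, $F_S(-\infty)$ equals $1$ if $\epsilon_{i|S}=-1$ for all $i\notin S$, and equals $0$ otherwise. Each sequence in (\ref{seq}) thus has a weight in $\{-1,0,1\}$ which is computable in polynomial time. A letter is determined by its square, and $\ell_{i|S}^2$ has rational coefficients which are computable in polynomial time. So we can also test whether two sequences give the same word. Two non-zero coefficient vectors $c,c'$ are proportional exactly when
\[
\langle c,c\rangle\langle c',c'\rangle-\langle c,c'\rangle^2=0 .
\]
Each inner product is a sum, over pairs of sequences with the same word, of the product of their weights. The left side is therefore a sum of polynomial-time computable terms in $\{-1,0,1\}$, indexed by four sequences and one bit. The values of $(\xi,\omega)$ are compared directly.

(c) For a sign-stable set, each of the $m!$ sequences of length $m$ has weight $\prod_i\sgn\delta_i$. Hence $\sum_{|w|=m}c_w=\pm m!$, and by (a) an equivalent set has latent dimension at least $m$. If that set is also sign-stable, the dimensions agree and the constant of proportionality is $\pm1$. It equals $1$ because both functions $F$ are positive.
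\end{proof}

To prove hardness for regular parameters, we must impose the state of a source using only latent variables correlated with $U_1$. We use the classical two-graph on six points, whose properties we derive here.

The group $H=\mathrm{PGL}_2(\F_5)$ acts sharply $3$-transitively on the six points of the projective line over $\F_5$. Put $\sgn g=1$ if the determinant of $g$ is a square, and $\sgn g=-1$ otherwise. The kernel $H^+=\mathrm{PSL}_2(\F_5)$ is $2$-transitive, so it is transitive on the subsets of each of the sizes $0$, $1$, $2$ and $4$. The stabilizer of $\{0,1,\infty\}$ is generated by $x\mapsto1-x$ and $x\mapsto1/x$. It lies in $H^+$, because $-1$ is a square in $\F_5$. We can therefore give each triple $J$ a sign $\chi_J$ such that
\[
\chi_{gJ}=\sgn(g)\,\chi_J,\qquad g\in H .
\]
Fix a four-point set $T$. An element of $H\setminus H^+$, composed with a suitable element of $H^+$, preserves $T$ and reverses all signs. Hence $T$ contains two triples of each sign. For every $\mu\in\{-1,0,1\}$, we can thus choose signs $\zeta_i$, $i\in T$, with
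\begin{equation}\label{zeta}
\sum_{i\in T}\zeta_i=0,\qquad \sum_{i\in T}\zeta_i\,\chi_{T\setminus\{i\}}=4\mu .
\end{equation}

For the rest of this section, $U_1$ is independent of all the normal variables used to build the latent ones. A parity unit of \emph{strength} $\eta\le1/3$ and \emph{threshold} $\nu$ is realized by the latent variables
\[
\tfrac35U_1+\eta\,\bsigma\T\bz+\rho N_{\bsigma},\qquad \rho=(\tfrac{16}{25}-3\eta^2)^{1/2},
\]
each with truncation parameter $\nu$. Given $U_1=y$, these give (\ref{cell}) with $t=(\nu+3y/5)/\rho$ and $c=\eta/\rho\in[\eta,2\eta]$.

A \emph{switch} in state $\mu$, attached to a variable $Z$, uses six new independent standard normal variables $W_i$, indexed by the projective line. For each of the twenty triples $J$, it has a parity unit with inputs $\chi_JZ$ and $W_i$, $i\in J$. These units have a common strength $\eta_0$ and a common threshold $\nu$. The switch also has the four latent variables $\zeta_i(\frac35U_1+\frac45W_i)$, $i\in T$, with truncation parameters $\zeta_i\nu$, where the $\zeta_i$ satisfy (\ref{zeta}).

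\begin{lemma}\label{switch}
Given $U_1=y$ and $Z=z$, all inequalities of a switch in state $\mu$ hold with probability $v_0(z)+\mu v_1(z)$. Here $v_0$ is positive and even, $v_1$ is odd, and neither depends on $\mu$. If $y=\nu=0$ and $\eta_0>0$ is sufficiently small, then $\E\{Zv_1(Z)\}>0$ and $\E\{Z^3v_1(Z)\}>0$ for $Z\sim\mathcal{N}(0,1)$.
\end{lemma}

\begin{proof}
Given $\bW$, the twenty units hold with probability
\[
Q(z,\bW)=\prod_{|J|=3}\{\alpha_4(z,\bW_J)+\chi_J\,\beta_4(z,\bW_J)\}.
\]
For any subset $J$ of the six points, put
\[
q_J(z)=\E\Big\{Q(z,\bW)\prod_{i\in J}\sgn(\nu+\tfrac35y+\tfrac45W_i)\Big\}.
\]
Writing each of the four remaining indicators in the form $(1+\zeta_i\sgn(\cdot))/2$, we find that the required probability is
\begin{equation}\label{switchsum}
2^{-4}\sum_{J\subseteq T}q_J(z)\prod_{i\in J}\zeta_i .
\end{equation}
The function $Q$ is unchanged if we permute the $W_i$ by $g\in H$ and multiply $z$ by $\sgn g$. Hence $q_{gJ}(\sgn(g)z)=q_J(z)$.

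For $|J|\in\{0,1,2,4\}$, it follows that $q_J$ depends only on $|J|$ and is even. Two of the $\zeta_i$ are positive and two are negative, so the total contribution of these terms to (\ref{switchsum}) is an even function $v_0$ which does not depend on $\mu$. For $|J|=3$, we have $q_J(z)=q(\chi_Jz)$ for a single function $q$. The coefficient of $q_{T\setminus\{i\}}$ in the sum is $\zeta_i$. By (\ref{zeta}), the triples contribute $\mu v_1(z)$, where $v_1(z)=\{q(z)-q(-z)\}/8$. The function $v_0$ is positive, since it is the probability in state $0$.

Now let $y=\nu=0$. By Lemma~\ref{unit}(c), the odd part of $Q$ in $z$ is
\[
c^6\Big\{a_4^{19}b_4\,z\sum_{|J|=3}\chi_J\prod_{i\in J}W_i+O(c)\Big\}.
\]
For triples $J$ and $J'$, the mean of $\prod_{i\in J'}W_i\prod_{i\in J}\sgn W_i$ is $(2/\pi)^{3/2}$ if $J=J'$, and zero otherwise. Thus $v_1(z)=c^6\{Cz+O(c)\}$, with $C>0$ and an implied constant bounded by a polynomial in $|z|$. Both inequalities follow for small $\eta_0$.
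\end{proof}

We can now state the second main result. To \emph{reverse} the $i$th latent variable means to replace $(U_{0i},\tau_i)$ by $(-U_{0i},-\tau_i)$.

\begin{proposition}\label{complete}
For univariate parameter sets which are assumed to be regular, deciding equivalence is $\CP$-complete. It remains $\CP$-hard for pairs with all of the following properties:
\begin{itemize}
\item[(a)] both sets are normalized and sign-stable, hence of minimal latent dimension, and every $\delta_i$ equals $\pm3/5$;
\item[(b)] one set is obtained from the other by reversing four latent variables;
\item[(c)] $\btau=\0$.
\end{itemize}
Property (c) can be replaced by the requirement that no value of $|\tau_i|$ occurs more than $D'$ times, where $D'$ is an absolute constant.
\end{proposition}

\begin{proof}
The upper bound is Lemma~\ref{expansion}(b). For the lower bound, take a cubic $f$ and let the sources of its network carry independent standard normal variables $Z_u$. Attach to each $Z_u$ a switch in state $\mu_u$. Give the units indexed by $\cE$ a strength $\eta\le\eta_0$, to be chosen below. Use one threshold for all such units in a block, and one threshold for all switches in a $G$-orbit of sources. The two states $\varepsilon=\pm1$ of $R_n$ give two normalized parameter sets, with functions $F_+$ and $F_-$. They satisfy (b), since (\ref{zeta}) forces $\zeta_i=\varepsilon\chi_{T\setminus\{i\}}$ in the switch of $R_n$. All latent variables have unit variance and correlation $\pm3/5$ with $U_1$, and their covariances are rational when $\eta$ and $\eta_0$ are.

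First, we check sign-stability. The diagonal entries of $\bSigma$ equal $16/25$. Each row has at most $D_0$ other non-zero entries, for an absolute constant $D_0$, and their moduli are at most $\eta_0$. Fix once and for all a rational $\eta_0\le 1/3$ which is small enough for Lemma~\ref{switch} and satisfies $D_0\eta_0<8/25$. Then $\bSigma$ is positive definite, and so is $\bOmega^*$. Moreover, $\bSigma_S=\frac{16}{25}(\bI+\mathbf{C}_S)$ with $\|\mathbf{C}_S\|_\infty<1/2$ in the maximum row-sum norm. The Neumann series gives $\|(\bI+\mathbf{C}_S)^{-1}\bdelta_S-\bdelta_S\|_\infty<3/5$. With Lemma~\ref{expansion}(c), this proves (a).

Second, fix $y$ and condition on the inequalities of all switches. By Lemma~\ref{switch}, the switch of $u$ holds with probability $C_u=\E\,v_0(Z_u)>0$, whatever its state. After conditioning, the $Z_u$ are independent with densities $\phi\,(v_0+\mu_uv_1)/C_u$, where $v_0,v_1$ depend on $u$ only through its orbit. This is the density of $s_u\tilde Z_u$, where $\tilde Z_u$ has density $\phi\,(v_0+v_1)/C_u$ and $s_u$ is an independent sign with mean $\mu_u$. Lemma~\ref{network} gives
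\begin{equation}\label{Fpm}
F_\pm(y)=2^{-n}\Big(\prod_uC_u\Big)\{A\pm\gamma(f)B\},
\end{equation}
where $C_u$, $A$ and $B$ depend on $y$. If $\gamma(f)=0$, the two parameter sets are therefore equivalent. By Lemma~\ref{expansion}(c), it remains to ensure that $F_+(0)\ne F_-(0)$ when $\gamma(f)\ne0$.

Third, let $y=0$ and let all thresholds be zero. The $\tilde Z_u$ then have one common distribution, which does not depend on $f$ or $\eta$. All its moments are finite, and by Lemma~\ref{switch} the first three are positive. Expand $M_j(l)$ in the $\beta_e$. The term without any $\beta_e$ does not depend on $l$, and the coefficient of $\beta_e\prod_{e'\in\cE_j\setminus\{e\}}\alpha_{e'}$ is $1-l/5$. Put $\kappa_j=3(k_j-2)$, and let $c$ correspond to the strength $\eta$. Lemma~\ref{unit}(c) gives
\[
M_j(3)-M_j(7)=c^{\kappa_j}(P_j+c\,P_j^*),\qquad
P_j=\tfrac45\,a_{k_j}^9b_{k_j}\sum_{e\in\cE_j}\prod_{u\in I_e}\tilde Z_u .
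\]
Since the $k_j$ are bounded, both $|P_j|$ and the remainder $|P_j^*|$ are at most $C\prod_u(1+|\tilde Z_u|)^C$. Here $C$ is an absolute constant, and the product is over the sources feeding block $j$.

There are $O(n)$ sources, and each feeds at most three blocks. Hence $\prod_jP_j$ is a sum of monomials with positive coefficients in which no exponent exceeds three, and each of these monomials has positive mean. Keeping one of them gives the first of the following bounds, and expanding the product gives the second. For an absolute constant $C_1>1$ and $\kappa=\sum_j\kappa_j$,
\[
\E\prod_jP_j\ge C_1^{-n},\qquad \Big|c^{-\kappa}B-\E\prod_jP_j\Big|\le c\,C_1^{n}.
\]
Take $\eta=2^{-C_2n}$, with a fixed integer $C_2$ so large that $\eta\le\eta_0$ and $4\eta\le C_1^{-2n}$ for all $n\ge1$. Then $B\ge c^\kappa C_1^{-n}/2$. We have $\kappa=O(n)$, the $C_u$ equal a fixed positive constant, and a non-zero bias has modulus at least $2^{-3n}$. So (\ref{Fpm}) yields
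\begin{equation}\label{gap}
|F_+(0)-F_-(0)|\ge2^{-C_3n^2}\qquad\text{if }\gamma(f)\ne0,
\end{equation}
for an absolute integer $C_3$. The parameters are computable in polynomial time, so Lemma~\ref{cubic} proves hardness under (a)--(c).

Finally, give the blocks and the orbits of sources pairwise distinct positive thresholds. Choose them to be rational numbers of polynomial length, all smaller than $2^{-C_3n^2}/(2m)$. Each value of $|\tau_i|$ then occurs a bounded number of times. Properties (a) and (b) and identity (\ref{Fpm}) still hold. Since $|\partial F_\pm(0)/\partial\tau_i|\le\frac54\phi(0)<1$, bound (\ref{gap}) shows that we still have $F_+(0)\ne F_-(0)$ whenever $\gamma(f)\ne0$.
\end{proof}

\section{Consequences and Extensions}\label{sec4}

\subsection{Limits of constraints on the parameters}

The ordering of $\btau$ proposed by \citet[Section~3.1]{W23} comes with an efficient way to standardize a parameter set, namely sorting. It is natural to seek a rule of this kind which removes all redundancy and covers the whole family.

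\begin{corollary}\label{remedy}
Let $\mathcal{C}$ be a class of rational parameter sets which contains all the pairs constructed in Proposition~\ref{sym} for some $\eta$, or all those constructed in either version of Proposition~\ref{complete}.
\begin{itemize}
\item[(a)] Unless $\mathsf{P}=\mathsf{NP}$, there is no polynomial-time computable map on $\mathcal{C}$ which takes the same value at two parameter sets exactly when they are equivalent. Unless the polynomial hierarchy collapses, this remains true if the computation may call an oracle from that hierarchy.
\item[(b)] Unless $\mathsf{NP}=\mathsf{coNP}$, there is no system of distribution-preserving transformations, with steps checkable in polynomial time, which links every equivalent pair in $\mathcal{C}$ by a chain of polynomial total description length.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), comparing two values of the map would solve a $\CP$-hard problem in polynomial time, or within the polynomial hierarchy if an oracle is used. In (b), the chain would be a certificate of equivalence, so that $\CP\subseteq\mathsf{NP}$. The conclusions follow from the facts recalled at the start of Section~\ref{sec2}.
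\end{proof}

Part (a) applies to any map which selects one representative from each equivalence class, and to any identifiable reparameterization. It applies even when sorting $\btau$ leaves only groups of ties of bounded size. Part (b) shows that, unless $\mathsf{NP}=\mathsf{coNP}$, permutations cannot be completed to an efficient list of all the sources of non-identifiability.

\subsection{Recognizing identifiable sub-models}

Deciding identifiability is hard already for a line segment in the parameter space, even if only the two extreme outcomes are possible.

\begin{corollary}\label{submodel}
From a cubic $f$ one can compute, in polynomial time, a normalized sub-model $(\bdelta,\0,\bGamma_\lambda)$, $-1<\lambda<1$, in which $\bGamma_\lambda$ is affine in $\lambda$ with rational coefficients, and which has the following property. If $\gamma(f)=0$, all values of $\lambda$ give the same distribution. If $\gamma(f)\ne0$, no two do. Hence it is $\CP$-hard to decide whether such a sub-model is non-identifiable.
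\end{corollary}

\begin{proof}
Take the normal vector of Proposition~\ref{sym} and rename its last component $V$. Let $W,N_1,N_2,N_3$ be new independent standard normal variables. Observe $W$, and use the latent variables
\[
\bU_0,\qquad \frac{W+V}{2}+\frac{N_1}{\sqrt2},\qquad \frac{W-V}{2}+\frac{N_2}{\sqrt2},\qquad \lambda V+(1-\lambda^2)^{1/2}N_3 .
\]
The joint correlation matrix is non-singular and has the required form. The two middle variables are positive exactly when $W>N'+|V+N''|$, where $N'=-(N_1+N_2)/\sqrt2$ and $N''=(N_1-N_2)/\sqrt2$ are independent standard normal variables.

Given the positivity of the other latent variables, $V$ has density proportional to $h\,(1+\gamma\psi)(1+\pi_\lambda)$, where $\pi_\lambda(v)=2\Phi\{\lambda v(1-\lambda^2)^{-1/2}\}-1$. The distribution of $|V+N''|$ depends only on the even part of this density. So $F$ is proportional to the distribution function of $N'+|V_\lambda+N''|$, where $V_\lambda$ is independent of $(N',N'')$ and has the even density proportional to
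\[
h\,(1+\gamma\,\psi\,\pi_\lambda).
\]
If $\gamma=0$, this does not depend on $\lambda$.

Let $\gamma\ne0$, and suppose that $\lambda$ and $\lambda'$ give the same SUN distribution. Proportional distribution functions are equal. Normal deconvolution then shows that $|V_\lambda+N''|$ and $|V_{\lambda'}+N''|$ have the same distribution. By symmetry and a second deconvolution, so do $V_\lambda$ and $V_{\lambda'}$. Thus $1+\gamma\psi\pi_\lambda=C(1+\gamma\psi\pi_{\lambda'})$ almost everywhere, for a constant $C$. Letting $v\to0$ gives $C=1$. Since $\psi(v)\ne0$ for $v\ne0$, we conclude that $\lambda=\lambda'$.
\end{proof}

For comparison, equivalence is easy in the normalized sub-model with $\btau=\0$ and $\bGamma=\bI_m$. There the moment generating function is $e^{t^2/2}\prod_i2\Phi(\delta_it)$, and an elementary argument shows that it determines the non-zero $\delta_i$ up to order. Given two equal products, cancel their common and constant factors, and suppose that some remain. Let $\delta$ be a remaining coefficient of largest modulus. Let $z_0$ be a complex zero of $\Phi$ of least modulus; one exists by Picard's theorem, because $\Phi(z)+\Phi(-z)=1$. At $t=z_0/\delta$, the other product must vanish through a factor with coefficient $-\delta$. This is impossible, since $\Phi(-z_0)=1$. So sorting solves the problem at $\bGamma=\bI_m$, while by Proposition~\ref{sym} it is $\CP$-hard in every spectral-norm neighbourhood of the identity of fixed radius.

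\subsection{Unified skew-elliptical distributions and orthant probabilities}

The unified skew-elliptical class of \citet{AG10}, which includes the unified skew-$t$ family, is obtained by giving $(\bU_0,U_1)$ an elliptical density with dispersion matrix $\bOmega^*$.

\begin{corollary}\label{sue}
For any density generator, the unified skew-elliptical distribution with the parameters of Proposition~\ref{sym} is symmetric about zero if and only if $\gamma(f)=0$. Hence deciding symmetry about zero, and deciding equivalence, are $\CP$-hard for any prescribed sequence of generators, one in each dimension.
\end{corollary}

\begin{proof}
The vector $(\bU_0,U_1)$ is a positive radial variable $R$ times an independent, bounded vector whose distribution does not depend on the generator. Since $\btau=\0$, the selection does not involve $R$. Thus $Y=RY_*$, where $Y_*$ is bounded, is independent of $R$, and has the same distribution for all generators. If $\gamma(f)=0$, the normal case shows that all odd moments of $Y_*$ vanish, so $Y_*$ and $Y$ are symmetric. Otherwise (\ref{density}) gives $\Pr(Y>0)-\Pr(Y<0)\ne0$ in the normal case, and this difference does not depend on the generator.
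\end{proof}

Formula (\ref{density}) also shows that $\Pr(\bU_0>\0,U_1>0)-\Pr(\bU_0>\0,-U_1>0)$ has the sign of $\gamma(f)$. It is therefore $\CP$-hard to decide whether two centred normal orthant probabilities are equal, given non-singular rational correlation matrices. Equivalently, it is $\CP$-hard to decide whether two spherical simplices, given by the Gram matrices of their unit facet normals, have the same volume.

\section{Discussion}

An equivalence caused by a permutation can be verified by exhibiting the permutation. We have shown that SUN equivalence in general has no such short verification unless $\mathsf{NP}=\mathsf{coNP}$, and we have determined its complexity for regular univariate parameters. The lower bounds extend to any fixed observed dimension, by appending independent normal components.

The results have three limitations. First, they concern exact equality in the worst case as $m$ grows, and the absolute constants in the constructions are very large. For fixed $m$, Lemma~\ref{expansion} decides the equivalence of regular parameters in polynomial time, and we make no claim about approximate equality. Second, the upper bound is proved only for regular univariate parameters. Without regularity, the coefficients in (\ref{seq}) can involve orthant probabilities, and we do not know whether equivalence is decidable. Third, our constructions use ties among the $\tau_i$, although boundedly many of each value suffice. They do not settle the complexity within the sub-family where $\btau$ is strictly ordered, or within the one where $\bGamma$ has distinct eigenvalues.

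For inference with many latent variables, these results support the use of structured sub-models, as advocated by \citet{W23}. They also indicate that the identifiability of each such sub-model needs its own proof, beyond checking that permutations have been excluded.

\end{document}
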